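# Multi-Cell Spatial Continuum Uplinks with Rayleigh Fading: Single-Letter Capacity without a Common Clock, Undecidability with One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the uplink of $J$ interfering cells that serve a spatial continuum of users. All nodes have one antenna, each base station decodes on its own, and the fading is i.i.d. Rayleigh and known only to the receivers. The peak power of each user vanishes in the continuum limit, and there is no delay constraint. The codes are otherwise arbitrary.

When the users have no common clock, modeled by independent uniform cyclic offsets, the access capacity region is obtained in single-letter form for every $J$ and every bounded path gain profile. It is achieved with $J$ independent layers per user.

When the users share a clock, networks are built in which a rate density is achievable if and only if a given polymatroid is almost entropic. By a theorem of Yashfe, exact achievability is therefore undecidable. In one of these networks, rate splitting with any number of layers and any power schedule stays strictly below the uniform capacity.

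## 1 Introduction

The spatial continuum multiple access channel (SCMAC) of Gorce, Poor and Kelif [1] replaces the users of a cell by a density, and defines capacity through finer and finer partitions. Their aim was to compare the cell rates used in network studies with the Shannon limit. They solved the isolated Gaussian cell, and left fading and multiple cells for future work.

With several cells, the problem is an interference channel. Many-user cellular models with fading were evaluated for particular strategies in [2]. The standard scheme is Han–Kobayashi rate splitting [3]. The best decoder for such random codes is known [4], but this gives no converse for other codes. For finitely many users with fixed gains, Gaussian rate splitting has recently been shown to be suboptimal [5], and network capacity to be uncomputable [6].

In a fading continuum, each received sample is a sum of many small terms with independent phases. One may therefore expect structured codes to be useless. This paper shows that the answer depends on whether the users share a clock. For the model of Section 2, the results are as follows.

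- The mutual information of the fading SCMAC decouples into single-user terms, for all codes and uniformly in the blocklength (Theorem 3.2).
- Without a common clock, the access capacity region has a single-letter form for any number of cells (Theorem 4.3).
- With a common clock, recognizing almost entropic polymatroids reduces to deciding achievability, which is thus undecidable (Theorem 5.2 and Corollary 5.3).
- With a common clock, rate splitting does not always reach the uniform capacity (Theorem 6.1).

The decoupling formula has the form of the replica formula for random spreading [7, 8], which is proved for fixed symbol priors in [9, 10]. Here each input is an arbitrary codebook whose length grows before the number of users does. The proof borrows adaptive interpolation [10], pinning [11], a conditional central limit argument in the spirit of [12], and reverse hypercontractivity [13, 14]. Testing an entropy function with auxiliary receivers is an idea from wired network coding [15]. Matroids were linked to linear schemes for fading interference networks in [16].

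## 2 Model and notations

Logarithms are natural. The users occupy $\Omega\subset\mathbb R^2$ according to a probability measure $\mu$ with a density. The cells $\Omega_1,\dots,\Omega_J$ partition $\Omega$, and $O_j=\Omega\setminus\Omega_j$.

The users of a set $B$ produce the mean SNR $\int_B\gamma_j\,d\mu$ at base station (BS) $j$, where $\gamma_j:\Omega\to[0,\bar\gamma]$ is measurable. They request the rate $\rho(B)=\int_B\rho\,d\mu$, where $\rho\ge0$ is integrable.

**Definition 2.1 (Sequence of physically feasible networks).** Fix nested finite partitions $\mathcal B^{(N)}$ that refine the cells and generate the Borel sets. Each $B_k\in\mathcal B^{(N)}$ is one user, with weight $w_k=\mu(B_k)>0$ and with gain $\gamma_{jk}$ equal to the mean of $\gamma_j$ on $B_k$. In slot $t=1,\dots,n$, BS $j$ receives
$$Y_{jt}=\sum_k\sqrt{\gamma_{jk}}\,H_{jkt}X_{kt}+Z_{jt}.$$
All $H_{jkt}$ and $Z_{jt}$ are independent $\mathcal{CN}(0,1)$. BS $j$ knows the coefficients $H_{jkt}$ and decodes the messages of its own cell. Messages are independent and uniform, and each codeword depends only on its message. Every codeword satisfies
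$$\frac1n\sum_t|X_{kt}|^2\le w_k,\qquad |X_{kt}|^2\le\pi_Nw_k,$$
where $\pi_N\to\infty$ and $\pi_N\max_kw_k\to0$.

Any fixed peak-to-average ratio is thus eventually allowed, but no single user carries a fixed share of the power.

**Definition 2.2 (Clock).** In the *synchronous* mode, codewords are sent as they are. In the *asynchronous* mode, the codeword of user $k$ is cyclically shifted by $D_k$. The offsets are independent, uniform on $\mathbb Z_n$, and known only to the BSs. The error probability is averaged over them.

The second mode is a cyclic version of total asynchronism [17]. In the first mode we set $D_k=0$.

**Definition 2.3 (Access capacity region).** The density $\rho$ is achievable if there are rate vectors $R^{(N)}$, each achievable in network $N$ with vanishing error as $n\to\infty$, such that $\sum_k|R_k^{(N)}-\rho(B_k)|\to0$. The achievable densities form the regions $\mathcal U_{\rm sync}$ and $\mathcal U_{\rm async}$. The uniform capacity is the largest achievable constant density.

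Throughout, $\varphi(s)=s-1-\log s$. For $v\ge0$,
$$\log(1+v)=\min_{0<s\le1}\{sv+\varphi(s)\},\tag{1}$$
with the minimum at $s=1/(1+v)$.

A *polymatroid* is a nondecreasing submodular set function that vanishes on $\emptyset$. It is *almost entropic* if it is a limit of joint entropy functions $T\mapsto\operatorname{Ent}(W_T)$ of finite random variables. The almost entropic polymatroids form a closed convex cone.

## 3 Fading SCMAC: decoupling of the users

### 3.1 One channel use

**Lemma 3.1.** Let $\xi\in\mathbb C^d$ have mean zero and satisfy $|\xi|^2\le M$. Let $\xi'$ be an independent copy, and put
$$v=\mathbb E|\xi|^2,\qquad \chi=\mathbb E\big||\xi|^2-v\big|+\mathbb E|\langle\xi,\xi'\rangle|.$$
For fixed $M$, as $\chi\to0$, uniformly in $d$ and $s\le1$,
$$I(\xi;\sqrt s\,\xi+Z)=sv+o(1),\qquad I(\xi;H^{\mathsf T}\xi+Z\mid H)=\log(1+v)+o(1).$$
Here $H$ and $Z$ are standard complex Gaussian.

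*Proof.* The first deficit is the divergence of the output law from the law of $Z$. It is at most the chi-square divergence $\mathbb Ee^{2s\operatorname{Re}\langle\xi,\xi'\rangle}-1\le2e^{2M}\chi$.

The second deficit is $\mathbb E\,D(p_H\|g)$, where $p_H$ is the output density given $H$ and $g$ is the density of $\mathcal{CN}(0,1+v)$. Gaussian integration gives
$$\pi\,\mathbb E\|p_H-g\|_2^2=\mathbb E\Big[\frac1{2+|\xi-\xi'|^2}-\frac2{2+v+|\xi|^2}+\frac1{2+2v}\Big]=O(\chi).$$
Since $p_H\le1/\pi$, on $|y|\le R$ we have $p_H\log(p_H/g)\le(1+M)e^{R^2}|p_H-g|$. This disk contributes $o(1)$. Outside it, $\log(p_H/g)\le\log(1+M)+|y|^2$, which contributes $O(R^{-2})$ because the output has a bounded fourth moment. Let $R\to\infty$. ∎

### 3.2 Arbitrary codes

The following consequence of reverse hypercontractivity [13, 14] is needed.

**(RH)** Let $(\omega,\tilde\omega)$ be one of two kinds of pair:

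- two standard Gaussian vectors with correlation in $[0,1-\kappa]$;
- a vector with independent coordinates, and its copy with each coordinate resampled independently with probability $\kappa$.

If two sets $E,E'$ both have probability at least $\alpha>0$, then $\mathbb P(\omega\in E,\tilde\omega\in E')\ge c(\alpha,\kappa)>0$. The constant depends neither on the dimension nor on the coordinate spaces, so the finite-space statement of [13] extends by approximation.

**Theorem 3.2 (Decoupling).** For all $L,\delta>0$ there is $a>0$ such that the following holds for every $n$ and every number of users. Let the finite-valued pairs $(X_k,D_k)$ be independent, with $X_k\in\mathbb C^n$, $|X_{kt}|^2\le a$ and $\sum_{k,t}\mathbb E|X_{kt}|^2\le nL$. Put $Y_t=\sum_kH_{kt}X_{kt}+Z_t$ and
$$I_k(s)=I\big(X_k;(\sqrt{s_t}X_{kt}+Z_t)_{t\le n}\mid D_k\big).$$
Then
$$\Big|I(X;Y\mid H,D)-\min_{s\in(0,1]^n}\Big\{\sum_kI_k(s)+\sum_t\varphi(s_t)\Big\}\Big|\le n\delta.\tag{2}$$

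*Proof.* **Step 1: reduction to symbols of fixed norm.** Let $P_t=\sum_k\mathbb E|X_{kt}|^2$, and silence the slots with $P_t>L'$. By (1), each term of (2) changes by at most
$$\sum_{P_t>L'}\log(1+P_t)\le nL\,\frac{\log(1+L')}{L'}.$$
Taking $L'\ge1$ large and renaming it, we may assume $P_t\le L$ for all $t$.

Assign the users independently and uniformly to $G$ groups, each padded with one silent user. The symbol vector of a group in slot $t$ has a squared norm of mean $P_t/G$ and variance at most $aL/G$. Replace it by a nearest vector of squared norm $P_t/G$. For some assignment, the total mean squared change is at most $n\sqrt{aLG}$.

Let $V,V'$ be two signals. Splitting the noise into parts of variances $1/(1+\alpha)$ and $\alpha/(1+\alpha)$ gives
$$I(X;V+Z)\le I(X;V'+Z)+\alpha\,\mathbb E|V'|^2+(1+1/\alpha)\,\mathbb E|V-V'|^2,$$
also conditionally on $(H,D)$. So for fixed $G$, the replacement changes both terms of (2) by $n\cdot o(1)$ as $a\to0$.

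It remains to treat $G$ independent users whose vector symbols satisfy $|X_{gt}|^2=P_t/G$. From now on, $o(1)$ refers to $G\to\infty$, uniformly in $n$, $t$ and the input laws.

**Step 2: hybrid channels.** Fix $\varepsilon\in(0,1)$ and let $\theta\in[0,\varepsilon]$. Give each user a uniform label $u_g\in[0,1]$, and reveal its codeword if $u_g\le\theta$. Change the noise variance of $Y$ to $1+\varepsilon-\theta$.

The *private output* of slot $\tau$ at level $s_\tau$ consists, for each $g$, of a Brownian motion with drift $X_{g\tau}$ observed up to time $s_\tau$. It is equivalent to $\sqrt{s_\tau}X_{g\tau}$ plus standard noise. Let the observation $\mathcal O_t(\theta)$ contain:

- $D$, the labels and the revealed codewords;
- the private outputs of the slots $\tau<t$;
- the pairs $(H_\tau,Y_\tau)$ for $\tau>t$.

Write $X_t=(X_{gt})_g$, $\hat X=\mathbb E[X_t\mid\mathcal O_t]$, $\xi=X_t-\hat X$ and $C=\mathbb E[\xi\xi^*\mid\mathcal O_t]$. Put $v_t=\operatorname{tr}C=P_t-|\hat X|^2$ and $\bar v_t=\mathbb Ev_t$. Because $|X_t|^2=P_t$, every vector $y$ satisfies
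$$|X_t-y|^2=v_t+|\hat X-y|^2-2\operatorname{Re}\langle y,\xi\rangle.\tag{3}$$

The levels will be either *fixed*, or *adaptive* with $s_t(\theta)=1/(1+\bar v_t(\theta))$. In both cases, induction on $t$ shows that the levels are nondecreasing in $\theta$ and that $\bar v_t$ is nonincreasing.

By linear estimation, revealing user $g$ lowers $\bar v_t$ by at least $(G/L)\,\mathbb E\|C_{\cdot g}\|_F^2$, where $C_{\cdot g}$ is block column $g$ of $C$. The derivative of $\bar v_t$ in the revealing probability is therefore at most $-(G/L)\,\mathbb E\|C\|_F^2$. The other effects of increasing $\theta$ can only lower $\bar v_t$. Since $\bar v_t\in[0,L]$,
$$\int_0^\varepsilon\mathbb E\|C\|_F^2\,d\theta\le L^2/G.\tag{4}$$
Given $\mathcal O_t$, equation (3) shows that $\xi$ has $\chi\le2\sqrt{L\|C\|_F}+\|C\|_F$. Lemma 3.1 thus applies on average over $\theta$.

Let $\mathcal I_t$ be the information about $X$ in the private outputs of slots $1,\dots,t$ and in $Y_{t+1},\dots,Y_n$, given $H$, $D$, the labels and the revealed codewords. By the chain rule and Lemma 3.1,
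$$\mathcal I_{t-1}-\mathcal I_t=\mathbb E\log(1+v_t)-s_t\bar v_t+e_t,$$
where $|e_t|$ averages to at most $\varepsilon+o(1)$ over $\theta$. Moreover, $|\mathcal I_0-I(X;Y|H,D)|\le2\varepsilon nL$ and $\mathcal I_n=(1-\theta)\sum_gI_g(s)$. Summing over $t$ gives
$$I(X;Y|H,D)=\sum_gI_g(s)+\sum_t\big[\mathbb E\log(1+v_t)-s_t\bar v_t\big]+ne,\tag{5}$$
where $|e|$ averages to at most $(1+3L)\varepsilon+o(1)$.

With fixed levels, each bracket is at most $\varphi(s_t)$ by (1). This gives the upper bound on $I(X;Y|H,D)$. With adaptive levels, each bracket is at least $\varphi(s_t)-\mathbb E|v_t-\bar v_t|$. The lower bound therefore follows from
$$\int_0^\varepsilon\mathbb E|v_t-\bar v_t|\,d\theta=o(1),\tag{6}$$
which is proved next.

**Step 3: simulating a resampled system.** Fix small $b,\eta>0$ and put $\kappa=b/(6L)$. Let $\omega_g$ collect all the randomness of user $g$, including its fading and private noises. The system is determined by $\omega=(\omega_g)_g$ and the normalized noise $Z$. A receiver holding $\mathcal O_t(\theta+b)$ can do the following.

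1. It adds noise of variance $b/3$ to $Y$.
2. It selects a set $T$, containing each user independently with probability $\kappa$. It discards the data of these users, draws independent copies of them, and adds the signals of the copies to $Y$. It also adds noise of variance $b/3-|T|P_\tau/G$ in slot $\tau$.
3. It adds noise of variance $b/3$ again.

This is possible when $|T|\le2\kappa G$, an event of probability $1-o(1)$. The discarded symbols have fixed norms, so once their fading is forgotten, their signals are exactly independent Gaussian noise.

The receiver therefore obtains $\mathcal O_t(\theta)$ for a new system $(\tilde\omega,\tilde Z)$, which has the law of $(\omega,Z)$. Let $Z^1,Z^2$ be the normalized noises after operations 1 and 2. If $|T|>2\kappa G$, define $Z^2$ to be fresh noise. Then $(\omega,Z^1)$ and $(\tilde\omega,Z^2)$ also have that law.

For sets $E,E'$ of probability at least $\eta$, we claim that
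$$\mathbb P\big((\omega,Z)\in E,\ (\tilde\omega,\tilde Z)\in E'\big)\ge c,\tag{7}$$
where $c>0$ depends only on $\eta,b,L$.

Indeed, the values of $\omega$ at which the section of $E$ has probability at least $\eta/2$ form a set of probability at least $\eta/2$, and likewise for $E'$. By (RH), $\omega$ and $\tilde\omega$ lie in these two sets with probability at least some $c_0>0$. For such $\omega$, the Gaussian case of (RH) gives a constant $c_1>0$ with $\mathbb P(E\mid\omega,Z^1)\ge c_1$, except on a set of $Z^1$ of probability at most $c_0/4$. The same holds for $E'$ given $(\tilde\omega,Z^2)$. Given $(\omega,\tilde\omega,Z^1,Z^2)$, the noises $Z$ and $\tilde Z$ are independent, with laws depending only on $Z^1$ and $Z^2$ respectively. Hence (7) holds with $c=c_0c_1^2/2$.

**Step 4: concentration.** Use tildes for the new system, and let $y$ be its posterior mean of $\tilde X_t$. On the event $|T|\le2\kappa G$ we have $|X_t-\tilde X_t|^2\le8\kappa L$. Applying (3) in both systems then gives
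$$v_t(\theta+b)\le\tilde v_t(\theta)+6L\sqrt\kappa+2|\langle y,\xi\rangle|+2|\langle y,\tilde\xi\rangle|.$$
On this event, $y$ is computed from $\mathcal O_t(\theta+b)$ and independent randomness. The two inner products thus have mean squares at most $L\,\mathbb E\|C(\theta+b)\|_F$ and $L\,\mathbb E\|C(\theta)\|_F$.

Call $\theta$ *good* if $\mathbb E\|C(\theta)\|_F^2\le G^{-1/2}$. By (4), the other values have measure $o(1)$. If $\theta$ and $\theta+b$ are good, then $v_t(\theta+b)\le\tilde v_t(\theta)+7L\sqrt\kappa$ with probability $1-o(1)$.

Let $q_-(\theta)$ and $q_+(\theta)$ be the $\eta$ and $1-\eta$ quantiles of $v_t(\theta)$. For large $G$, (7) forces
$$q_+(\theta+b)\le q_-(\theta)+7L\sqrt\kappa.$$
We also have $q_-\le\bar v_t+\eta L$, $q_+\ge\bar v_t-\eta L$ and $\mathbb E|v_t-\bar v_t|\le q_+-q_-+4\eta L$. So when $\theta-b$, $\theta$ and $\theta+b$ are good,
$$\mathbb E|v_t(\theta)-\bar v_t(\theta)|\le\bar v_t(\theta-b)-\bar v_t(\theta+b)+6\eta L+14L\sqrt\kappa.$$
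The integral in (6) is then at most $4bL+6\eta L+14L\sqrt\kappa+o(1)$. Letting $b,\eta\to0$ proves (6).

Choosing $\varepsilon$ small, then $G$ large, then $a$ small proves (2). ∎

## 4 Multi-cell SCMAC: definitions and properties

### 4.1 Designs

Let $Q$ be a finite random variable, the *schedule*. A *profile* is a nonnegative function of $Q$.

**Definition 4.1 (Design).** An *information function* with power profile $p$, where $\mathbb Ep\le1$, is a submodular function $\psi$ of profiles such that $\psi(0)=0$ and both $\psi(\sigma)$ and $\mathbb E[p\sigma]-\psi(\sigma)$ are nondecreasing. A *design* is a schedule with a measurable family $(\psi_x)_{x\in\Omega}$ of information functions.

With $s$ ranging over profiles with values in $(0,1]$, put
$$F_j(B)=\min_s\Big\{\int_B\psi_x(\gamma_j(x)s)\,d\mu+\mathbb E\varphi(s)\Big\}.$$
Let $V_j(s)$ denote the expression in braces for $B=O_j$. The *defect* of the design is
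$$\begin{aligned}\Delta&=\max_j\sup_{B\subset\Omega_j}\big\{\rho(B)-F_j(B\cup O_j)+F_j(O_j)\big\}\\&=\max_j\sup_s\Big\{\int_{\Omega_j}[\rho-\psi_x(\gamma_js)]^+d\mu-V_j(s)+\min V_j\Big\}.\end{aligned}\tag{8}$$
The second form shows that changing $(\rho,\gamma,\psi)$ to $(\rho',\gamma',\psi')$ moves $\Delta$ by at most
$$\|\rho-\rho'\|_1+2\max_j\int\sup_s|\psi_x(\gamma_js)-\psi'_x(\gamma'_js)|\,d\mu.\tag{9}$$
Note also that $|\psi_x(\gamma s)-\psi_x(\gamma's)|\le|\gamma-\gamma'|$. If all data are constant on the sets of a finite partition, only unions of these sets need be tested in (8).

**Definition 4.2 (Layered design).** Take a finite set of layers $\ell$, with power profiles satisfying $\sum_\ell\mathbb Ep_\ell\le1$, and an almost entropic polymatroid $r$ on the layers. Put
$$\psi(\sigma)=\min_T\Big\{r(T)+\sum_{\ell\notin T}\mathbb E[p_\ell\sigma]\Big\}.\tag{10}$$
This is an information function, since the expression in braces is jointly submodular in $(T,\sigma)$. A design is *layered* if it uses finitely many functions, all of this form.

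It is a *rate-splitting* design if, in addition, each layer carries a collection of independent sub-messages. That is, $r(T)$ is the total rate of the sub-messages carried by some layer of $T$. This covers Han–Kobayashi splitting and superposition, with any number of layers and any power schedule. For these codes, $\Delta=0$ is the continuum form of the optimal decoding conditions of [4].

### 4.2 Asymptotic achievability and converse

**Theorem 4.1 (Achievability).** If layered designs make $\Delta$ arbitrarily small, then $\rho\in\mathcal U_{\rm sync}$. If they do so with constant $Q$, then also $\rho\in\mathcal U_{\rm async}$.

*Proof.* Fix a layered design. By (9), at an arbitrarily small cost in $\Delta$, we may assume that its power constraints are strict and that each $r$ is a multiple of an entropy function. For large $N$ we may likewise assume that all data are constant on the sets $B_k$.

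Draw the schedule i.i.d. over the slots. For each message of user $k$, draw layer contents $W=(W_\ell)_\ell$ as an i.i.d. sequence with joint entropies $nw_kr_k+O(1)$. For each layer and each value of its content, draw an independent word $\epsilon_\ell(W_\ell)$ of uniform signs. The user sends
$$X_{kt}=\sum_\ell\sqrt{w_kp_\ell(Q_t)}\,\epsilon_\ell(W_\ell)_t.$$
The peak constraint holds for large $N$. A codeword violates the mean constraint with vanishing probability, and is then replaced by zero. When $Q$ is constant, the offsets do not change the law of the codebooks.

Fix BS $j$, and condition all densities on the fading, offsets, schedule and sign codebooks. For a set $S$ of users, with layers $\mathcal L_S$, put
$$\Lambda(S)=\log\frac{p(Y\mid W)}{p(Y\mid W_{S^c})}.$$
For $T\subset\mathcal L_S$, let $p_T$ be the output density when the layers in $\mathcal L_S\setminus T$ send fresh random signs and all other layers send their true words.

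Group the competing contents by the set $T$ of layers on which they agree with $W$. Averaged over the unsent words, $p(Y|W_{S^c})$ is then at most $\sum_TP(W_T)p_T(Y)$. In the other direction,
$$p(Y|W_{S^c})\ge P(W_T)\,p(Y|W_T,W_{S^c}),$$
and the last factor is at least $e^{-n\eta}p_T(Y)$ with probability at least $1-e^{-n\eta}$. Markov's inequality and the law of large numbers give, in probability,
$$\Lambda(S)/n\to\Phi(S):=\min_U\{r(\mathcal L_S\setminus U)+\Gamma(U)\}.$$
Here $r$ is the direct sum of the $w_kr_k$, and $\Gamma(U)=I(\epsilon_U;Y\mid\epsilon_{U^c},H,Q)$ is a one-slot polymatroid. Since $\Gamma$ is nondecreasing, $U$ may range over all sets of layers. The expression in braces is submodular in $(S,U)$, as one checks user by user. So $\Phi$ is a polymatroid.

Let $O$ be the set of users outside cell $j$. For $S$ inside the cell, $\Lambda(S\cup O)-\Lambda(O)$ is the conditional information density of $S$. Threshold decoding for the general MAC [18] therefore achieves the region of the polymatroid $f_j(S)=\Phi(S\cup O)-\Phi(O)$.

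By Lemma 3.1, as $N\to\infty$ and uniformly in $U$,
$$\Gamma(U)=\mathbb E\log\Big(1+\sum_k\sum_{\ell\in U\cap\mathcal L_k}\gamma_{jk}w_kp_\ell\Big)+o(1).$$
By (1) and (10), $\Phi=F_j+o(1)$. Hence $\rho(S)\le f_j(S)+\Delta+o(1)$ for all $S$.

By Edmonds' theorem [19], lowering the requested rates by a total of $\max_S\{\rho(S)-f_j(S)\}$ brings them into the region of $f_j$. They are thus within $J\Delta+o(1)$ of an achievable vector, and $\Delta$ is arbitrarily small. ∎

Every code also *induces* a design. Take $Q$ uniform on the $n$ slots, and $\psi_x=I_k/(nw_k)$ on $B_k$, with $I_k$ as in Theorem 3.2. To check Definition 4.1, use the Brownian form of the observations. Their increments are independent given $X_k$, which gives submodularity. An increment $\sigma'-\sigma$ carries information at most $\sum_t(\sigma'_t-\sigma_t)\mathbb E|X_{kt}|^2$.

**Theorem 4.2 (Converse).** If $\rho$ is achievable in either mode, there are codes for that mode, one for each $N$, whose induced designs satisfy $\Delta\to0$.

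*Proof.* Choose a code for network $N$ with small enough error probability and rates close enough to $R^{(N)}$. For $S$ inside cell $j$, Fano's inequality and the chain rule give
$$R^{(N)}(S)\le\tfrac1nI(X_{S\cup O};Y_j\mid X_{(S\cup O)^c},H,D)-\tfrac1nI(X_O;Y_j\mid X_{O^c},H,D)+o(1).$$
Apply Theorem 3.2 to both terms, with inputs $\sqrt{\gamma_{jk}}X_k$. This gives $\Delta=o(1)$ for the step functions $R_k^{(N)}/w_k$ and $\gamma_{jk}$. These converge to $\rho$ and $\gamma_j$ in $L^1(\mu)$, so (9) completes the proof. ∎

### 4.3 Access capacity region without a common clock

**Theorem 4.3.** A density $\rho$ belongs to $\mathcal U_{\rm async}$ if and only if there are measurable powers $p_l(x)\ge0$ with $\sum_{l=1}^Jp_l(x)\le1$, and measurable thresholds $\tau_l(x)\in[0,\bar\gamma]$, for which the following holds. With
$$\psi_x(\sigma)=\sum_{l=1}^Jp_l(x)\min\{\sigma,\tau_l(x)\},\qquad V_j(s)=\int_{O_j}\psi_x(\gamma_j(x)s)\,d\mu+s-1-\log s,$$
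every cell $j$ and every number $s\in(0,1]$ satisfy
$$\int_{\Omega_j}\big[\rho(x)-\psi_x(\gamma_j(x)s)\big]^+d\mu\ \le\ V_j(s)-\min V_j.\tag{11}$$

*Proof.* These functions have the form (10), with independent layers of rates $p_l\tau_l$. Quantizing $p_l$ and $\tau_l$, and using (9) and Theorem 4.1, proves sufficiency.

For necessity, take the designs of Theorem 4.2. Since the offsets are uniform, each $\psi_x$ is invariant under cyclic shifts of the profile. The function minimized in $F_j(B)$ is therefore both shift invariant and submodular. Its minimizers are closed under shifts and under pointwise maxima. The maximum of all shifts of a minimizer is a constant minimizer.

By the first form of (8), the defect is unchanged if each $\psi_x$ is restricted to constant profiles. The restriction is concave, with slope in $[0,1]$, by the I-MMSE relation [20].

Along a subsequence, the slopes $\psi_x'(\sigma)$ converge weakly in $L^2(\Omega\times[0,\bar\gamma])$. The limit is again the slope of a concave family. The integrals $\int_B\psi_x(\gamma_js)\,d\mu$ converge for each $s$, and hence uniformly, because they are equi-Lipschitz in $s$. So every $F_j(B)$ converges, and the limit family has $\Delta=0$.

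Let $s_j$ minimize $V_j$ for this family. For $x\in\Omega_i$, replace $\psi_x$ by the minimum of the line $\sigma\mapsto\sigma$ and of its tangent lines at the $J-1$ points $\gamma_j(x)s_j$, $j\ne i$. This can only increase $\psi_x$ and $V_j$, and it leaves $V_j(s_j)=\min V_j$ unchanged. Hence (11) still holds. The new function is concave with at most $J$ linear pieces, so it has the stated form. ∎

Suppose the network consists of finitely many *zones* $z$, on which $\rho$ and the gains are constant. Write $R_z=\rho(z)$ and $g_{jz}=\int_z\gamma_j\,d\mu$. Any design gives information functions $\psi_z(\sigma)=\int_z\psi_x(\sigma/\mu(z))\,d\mu$, with power profiles $p_z$. For a set $S$ of zones,
$$F_j(S)=\min_s\Big\{\sum_{z\in S}\psi_z(g_{jz}s)+\mathbb E\varphi(s)\Big\}.\tag{12}$$
Averaging over each zone before taking tangents shows that (11) then involves only $2J$ real parameters per zone.

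## 5 Synchronous multi-cell SCMAC

### 5.1 A network that tests a polymatroid

Fix $m\ge2$ and put $\lambda=\log(1+\frac1{4m})$. Call a polymatroid $h$ on $[m]=\{1,\dots,m\}$ *balanced* if $h([m])=\lambda$ and $h(A)\ge\lambda|A|/m$ for all $A$.

For each nonempty $A\subset[m]$, the greedy algorithm [19] gives a vector $x^A\ge0$ such that
$$x^A(T)\le h(T)\ \text{ for all }T,\qquad x^A(A)=h(A),\qquad x^A([m])=\lambda.$$

The network $\mathfrak N_m$ and the demand $\rho_h$ are defined by the table, where $i\in[m]$ and $g_0=\frac12+\frac3{8m}$. Unlisted gains are zero. There are $2^{m+1}+m$ cells.

| Cell | Own zones and their gain | Rate of each zone | Interference heard |
|---|---|---|---|
| Source | zone $0$, gain $g_0$ | $\log(1+g_0)=\log\frac32+\lambda$ | none |
| $\mathsf S_\emptyset$ | $m$ zones $(\emptyset,i)$, gain $\frac1m$ | $\frac1m\log2$ | none |
| $\mathsf S_A$, $A\neq\emptyset$ | $m$ zones $(A,i)$, gain $\frac1m$ | $\frac1m\log2-x^A_i$ | zone $0$, gain $1$ |
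| $\mathsf C_i$ | one zone, gain $1-\frac1m$ | $(1-\frac1m)\log2$ | zones $(A,i)$ for all $A\subset[m]$, gain $\frac1{m2^m}$ |
| $\mathsf U_A$, $A\ne\emptyset$ | one zone, gain $\frac{\lvert A\rvert}m$ | $\frac{\lvert A\rvert}m\log2-h(A)$ | zone $0$, gain $1$; zones $(\emptyset,i)$ with $i\notin A$, gain $\frac1m$ |

The channel statistics are the same in every slot. The cells $\mathsf C_i$ nevertheless force all the cells $\mathsf S_A$ to follow one time division into $m$ periods. The cells $\mathsf S_A$ and $\mathsf U_A$ then bound, from below and above, the information that the source places in the periods of $A$.

That information is measured by
$$\Psi(\sigma)=\min_s\{\psi_0(\sigma s)+\mathbb E\varphi(s)\}.$$
For a profile $\nu\ge1$ we have $(\nu-1)s+\varphi(s)=\varphi(\nu s)+\log\nu$. Therefore
$$\min_s\big\{\psi_0(s)+\mathbb E[(\nu-1)s+\varphi(s)]\big\}=\mathbb E\log\nu+\Psi(1/\nu).\tag{13}$$

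**Lemma 5.1 (Rigidity).** Consider any sequence of designs for $(\mathfrak N_m,\rho_h)$ with $\Delta\to0$. The values of each schedule can be partitioned into periods $\mathcal T_1,\dots,\mathcal T_m$ so that, for all $A\subset[m]$,
$$\Psi(\sigma_A)\to\log\tfrac32+h(A).\tag{14}$$
Here $\sigma_A$ equals $1$ on $\bigcup_{i\in A}\mathcal T_i$ and $\frac12$ elsewhere.

*Proof.* We repeatedly use $R(S)\le F_j(S\cup O_j)-F_j(O_j)+o(1)$. Profiles converge in $L^1$.

*Saturated receivers.* Let $g=\sum_zg_{jz}$. By (1) and Jensen's inequality,
$$F_j(\Omega)\le\mathbb E\log\Big(1+\sum_zg_{jz}p_z\Big)\le\log(1+g).$$
Call BS $j$ *saturated* if $F_j(\Omega)\to\log(1+g)$. Strict concavity of the logarithm then gives $\sum_zg_{jz}p_z\to g$.

At a saturated BS, evaluate (12) at $s=1/(1+g)$. This gives $\psi_z(g_{jz}s)\ge g_{jz}s-o(1)$ for every zone heard. Since $\mathbb E[p_z\sigma]-\psi_z(\sigma)$ is nonnegative and nondecreasing,
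$$\mathbb Ep_z\to1,\qquad \psi_z(\sigma)=\mathbb E[p_z\sigma]-o(1)\ \text{ uniformly for }\sigma\le\frac{g_{jz}}{1+g}.\tag{15}$$

The source BS is saturated. Hence $p_0\to1$ and
$$\Psi(1)\ge\Psi(g_0)\ge\log\tfrac32+\lambda-o(1).\tag{16}$$
The BS of $\mathsf S_\emptyset$ is saturated too. For $A\ne\emptyset$, the rates in $\mathsf S_A$ sum to $\log2-\lambda$, and its interference term is $\Psi(1)$. By (16), $F(\Omega)\ge\log3-o(1)$, so this BS is also saturated.

It follows that $\sum_ip_{A,i}\to m$ for every $A$, and that (15) holds for each zone $(A,i)$ when $\sigma\le1/(3m)$.

*The common time division.* Put $y_i=\sum_Ap_{A,i}/(m2^m)$. Then $\sum_iy_i\to1$ and $\mathbb Ey_i\to1/m$. By (15), the interference term at $\mathsf C_i$ is $\mathbb E\log(1+y_i)-o(1)$. Since $F(\Omega)\le\log2$ there, the requested rate forces
$$\mathbb E[\log(1+y_i)-y_i\log2]\le o(1).$$
The integrand is positive on $(0,1)$ and zero at both ends, and $\mathbb E(y_i-1)^+\to0$. So $y_i$ approaches $\{0,1\}$.

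Because $\sum_iy_i\to1$, there is a partition with $y_i-\mathbf 1_{\mathcal T_i}\to0$. Each $p_{A,i}$ then tends to zero outside $\mathcal T_i$. Hence
$$p_{A,i}-m\mathbf 1_{\mathcal T_i}\to0,\qquad\mathbb P(Q\in\mathcal T_i)\to1/m.\tag{17}$$

*Lower bound.* Put $c_A=(1-|A|/m)\log2$. For $A\ne\emptyset$, let $S$ consist of the zones $(A,i)$ with $i\notin A$. Their total rate is $c_A-\lambda+h(A)$. Bounding each $\psi_{A,i}(\sigma)$ by $\mathbb E[p_{A,i}\sigma]$, and using (13) and (17), gives
$$c_A-\lambda+h(A)\le c_A+\Psi(\sigma_A)-\Psi(1)+o(1).$$
With (16), this is the lower bound in (14). For $A=\emptyset$, take instead all the zones of $\mathsf S_{[m]}$.

*Upper bound.* For $A=\emptyset$ it follows from (1). For $A\ne\emptyset$, put
$$K(s)=\sum_{i\notin A}\psi_{\emptyset,i}(s/m)+\mathbb E\varphi(s).$$
Let $\bar K\ge K$ be the same expression with each $\psi_{\emptyset,i}$ replaced by its linear bound. The rates of $\mathsf S_\emptyset$ give $\min K\ge c_A-o(1)$, while (17) gives $\bar K(\sigma_A)=c_A+o(1)$.

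Thus $\sigma_A$ nearly minimizes $K$. Also, $\bar K-K=o(1)$ at $\sigma_A$, and hence for all $s\le\sigma_A$. By submodularity,
$$K(s)\ge K(s\wedge\sigma_A)+K(s\vee\sigma_A)-K(\sigma_A)\ge\bar K(s\wedge\sigma_A)-o(1).$$
Since $\psi_0$ is nondecreasing, (13) and (17) show that the interference term at $\mathsf U_A$ satisfies
$$\min_s\{\psi_0(s)+K(s)\}\ge c_A+\Psi(\sigma_A)-o(1).$$
At this BS, $F(\Omega)\le\log3$. Its requested rate therefore gives $\Psi(\sigma_A)\le\log\frac32+h(A)+o(1)$. ∎

### 5.2 Access capacity region with a common clock

Two known results are used.

**(MC)** If $f$ is almost entropic, $\beta$ is modular and $f-\beta$ is a polymatroid, then $f-\beta$ is almost entropic. This is the decomposition into tight and modular parts of Matúš and Csirmaz [21].

**(Y)** No algorithm decides whether an integer-valued set function on a finite ground set is almost entropic (Yashfe [22]).

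**Theorem 5.2.** Let $h$ be balanced. Then $\rho_h\in\mathcal U_{\rm sync}(\mathfrak N_m)$ if and only if $h$ is almost entropic.

*Proof.* Suppose $\rho_h$ is achievable. Apply Lemma 5.1 to the codes of Theorem 4.2, so that the periods are sets of slots.

Let $X$ be the inputs of the source cell, and let $U_t=\sum_kH_{kt}X_{kt}$ be their faded sum. Let $Y_0$ observe $U$ at SNR $\frac12$ in all slots. Let $Y_i$ be a second, independent observation at SNR $\frac12$ in the slots of $\mathcal T_i$. Then $(Y_0,Y_A)$ is equivalent to one observation with SNR profile $\sigma_A$. Theorem 3.2 and (14) give
$$\tfrac1nI(X;Y_A\mid Y_0,H)=\Psi(\sigma_A)-\Psi(\sigma_\emptyset)+o(1)\to h(A).$$
This limit is preserved if $Y_1,\dots,Y_m$ are quantized finely enough. They are independent given $(X,H)$, so
$$I(X;Y_A\mid Y_0,H)=\operatorname{Ent}(Y_A\mid Y_0,H)-\sum_{i\in A}\operatorname{Ent}(Y_i\mid X,H).$$
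The left side is a polymatroid in $A$. The first term on the right is an average of entropy functions, and the second is modular. By (MC), the left side is almost entropic, and hence so is $h$.

Conversely, suppose $h$ is almost entropic. Take $Q$ uniform on $[m]$. Give the source $m$ layers, with
$$p_i=\mathbf 1\{Q=i\},\qquad r(T)=h(T)+\tfrac{|T|}m\log\tfrac32.$$
By (1),
$$\Psi(\sigma)=\min_T\Big\{r(T)+\frac1m\sum_{i\notin T}\log(1+\sigma(i))\Big\}.$$
Since $h(\{i\})\le\lambda<\frac1m\log\frac43$,
$$\Psi(\sigma_A)=\log\tfrac32+\min_T\Big\{h(T)+\tfrac{|A\setminus T|}m\log\tfrac43\Big\}=\log\tfrac32+h(A).$$
Since $h$ is balanced, $\Psi(g_0)=\log\frac32+\lambda$. This is the source rate.

Give every other zone one layer, with a rate so large that its information function is linear on the range used. Zone $(A,i)$ spends all its power on $Q=i$. The zone of $\mathsf C_i$ spreads it evenly over $Q\ne i$, and the zone of $\mathsf U_A$ over $Q\in A$. By (13), the bounds $F_j(S\cup O_j)-F_j(O_j)$ are as follows.

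- In $\mathsf S_\emptyset$, the zones indexed by $T$ get $\frac{|T|}m\log2$.
- In $\mathsf S_A$, they get $\frac{|T|}m\log2+h(T^c)-\lambda\ge\frac{|T|}m\log2-x^A(T)$.
- In $\mathsf C_i$, the bound is $\log2-\frac1m\log2$.
- In $\mathsf U_A$, it is $\log3-c_A-\Psi(\sigma_A)=\frac{|A|}m\log2-h(A)$.

So $\Delta=0$, and Theorem 4.1 applies. ∎

**Corollary 5.3 (Undecidability).** No algorithm decides whether $\rho\in\mathcal U_{\rm sync}$, given a network with finitely many zones, rational gains, and rates that are rational combinations of logarithms of rationals. This holds even if the total mean SNR at each BS is at most $2$.

*Proof.* By (Y), it suffices to reduce from nonzero integer polymatroids $f$ on $[m]$ with $m\ge2$. Take an integer vector $x$ with $x(T)\le f(T)$ for all $T$ and $x([m])=f([m])$. Add to $f$ the modular function with weights $\max_lx_l-x_i$, and rescale the total to $\lambda$. The result $h$ is balanced. By (MC), it is almost entropic exactly when $f$ is. Apply Theorem 5.2. ∎

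All rates in the table are positive. Choosing $\mu(z)$ proportional to $R_z$ makes $\rho_h$ constant, so the same statements apply to the uniform capacity.

## 6 Application examples

### 6.1 Asynchronous mode

For $J=1$, condition (11) reduces to $\int[\rho-\gamma s]^+d\mu\le\varphi(s)$. Let the equivalent noise $\nu(x)$ of [1] have a continuous complementary distribution function $G_\nu$, and let $\rho$ be constant. The choice $\gamma=\rho e^{\rho G_\nu(\nu)}$ meets the condition, because $\int_0^\rho[1-se^y]^+dy\le\varphi(s)$. Its total power $\int\nu\gamma\,d\mu$ is the minimal power of [1], written for a complex channel.

Now take $J$ cells of one zone each, with direct SNR $P$. Suppose every row and column of the matrix of cross gains sums to $I$, and that
$$I(1+P+I)\le P.$$
Then the largest common rate per cell is exactly $\log(1+P/(1+I))$.

Linear $\psi_i$ achieve this rate. For the converse, $d_i(\sigma)=\sigma-\psi_i(\sigma)$ is convex, nondecreasing and zero at $0$. By (12),
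$$F_j(\Omega)\le\log(1+P+I)-d_j\Big(\frac P{1+P+I}\Big),\qquad F_j(O_j)\ge\log(1+I)-\sum_{i\ne j}d_i(g_{ji}).$$
Subtract, sum over $j$, and use $\sum_{j\ne i}d_i(g_{ji})\le d_i(I)\le d_i(P/(1+P+I))$.

### 6.2 Synchronous mode

Let $h$ be $\lambda/3$ times the rank function of the Fano matroid, with $m=7$. It is balanced. It is almost entropic, because the Fano matroid is binary. The network $\mathfrak N_7$ has 263 cells.

**Theorem 6.1 (Rate splitting is suboptimal).** The demand $\rho_h$ is achievable in $\mathfrak N_7$ with a common clock, but $\Delta$ is bounded away from zero over all rate-splitting designs. With $\mu(z)\propto R_z$, the uniform capacity therefore strictly exceeds the supremum of the uniform rates given by these designs.

*Proof.* Achievability is Theorem 5.2. Suppose that rate-splitting designs give $\Delta\to0$. For each of them, $\psi_0$ has the rate-splitting form (10), so
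$$\Psi(\sigma)=\min_T\Big\{r(T)+\mathbb E\log\Big(1+\sigma\sum_{\ell\notin T}p_\ell\Big)\Big\}.$$
For a nonempty set $U$ of layers, put
$$\beta_\sigma(U)=\mathbb E\int_0^\infty\prod_{\ell\in U}(1-e^{-up_\ell})\prod_{\ell\notin U}e^{-up_\ell}\;e^{-u/\sigma}\,\frac{du}u.$$
Frullani's integral gives
$$\Psi(\sigma)=\min_T\Big\{r(T)+\sum_{U\not\subset T}\beta_\sigma(U)\Big\}.\tag{18}$$
For the periods of Lemma 5.1, we have $\beta_{\sigma_A}=\beta^0+\sum_{i\in A}\beta^i$ with all $\beta^i\ge0$.

Scale and round, with arbitrarily small relative error, so that the sub-message rates and all $\beta^i(U)$ are integers. Over a large finite field of characteristic $3$, there are coordinate subspaces $E_\ell$ with $r(T)=\dim\sum_{\ell\in T}E_\ell$. For each $i=0,\dots,7$ and each $U$, pick $\beta^i(U)$ generic vectors in $\sum_{\ell\in U}E_\ell$.

By Rado's theorem [23], the vectors with index in $\{0\}\cup A$ have rank equal to the right side of (18) at $\sigma_A$. Take the quotient by the vectors of index $0$. This shows that $A\mapsto\Psi(\sigma_A)-\Psi(\sigma_\emptyset)$ is a limit of scaled rank functions of seven subspaces in characteristic $3$. By Lemma 5.1, so is $h$.

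However, there is a homogeneous linear inequality that holds for all such rank functions in odd characteristic and fails for the Fano matroid [24]. This is a contradiction. The last claim follows from (9), since $\Delta$ is nondecreasing in $\rho$. ∎

## 7 Conclusion

In a Rayleigh fading continuum of peak-limited users, a code affects the network only through its single-user information function. Without a common clock, only constant noise profiles matter, and $J$ independent layers per user achieve the whole capacity region. With a common clock, the rate requests alone can force a time division. The joint entropies of what one cell sends in the different periods then decide achievability.

Corollary 5.3 concerns exact membership, with the number of cells as part of the input. It does not settle whether the synchronous region can be approximated to any given accuracy. The smallest number of cells at which rate splitting fails, and the size of its loss under power-law path gains, also remain open.

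## References

[1] J.-M. Gorce, H. V. Poor, J.-M. Kelif, "Spatial continuum extensions of asymmetric Gaussian channels (multiple access and broadcast)," arXiv:1602.00928.

[2] S. Shamai, A. D. Wyner, "Information-theoretic considerations for symmetric, cellular, multiple-access fading channels," *IEEE Trans. Inf. Theory*, 1997.

[3] T. S. Han, K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[4] B. Bandemer, A. El Gamal, Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596.

[5] "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778.

[6] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[7] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, 2002.

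[8] D. Guo, S. Verdú, "Randomly spread CDMA: asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[9] G. Reeves, H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[10] J. Barbier, N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[12] G. Reeves, "Conditional central limit theorems for Gaussian projections," *Proc. IEEE ISIT*, 2017.

[13] E. Mossel, K. Oleszkiewicz, A. Sen, "On reverse hypercontractivity," arXiv:1108.1210, Corollary 1.9 and Theorem 1.14.

[14] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[15] T. Chan, A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, 2008.

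[16] N. Naderializadeh, A. El Gamal, A. S. Avestimehr, "Fundamental limits of non-coherent interference alignment via matroid theory," *IEEE Trans. Inf. Theory*, 2017.

[17] J. Hui, P. Humblet, "The capacity region of the totally asynchronous multiple-access channel," *IEEE Trans. Inf. Theory*, 1985.

[18] T. S. Han, "An information-spectrum approach to capacity theorems for the general multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[20] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[21] F. Matúš, L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, 2016.

[22] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," arXiv preprint, 2025.

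[23] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.

[24] A. Blasiak, R. Kleinberg, E. Lubetzky, "Lexicographic products and the power of non-linear network coding," *Proc. IEEE FOCS*, 2011.
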